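# How close to the oracle can PCO get for the $\ell_p$-loss? Exact constants and optimal penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lacour, Massart and Rivoirard showed that Penalized Comparison to Overfitting (PCO) reaches the oracle $\ell_p$-risk up to a constant factor when the collection of models is not too large. We compute the smallest factor that any penalty can guarantee, for the unweighted loss and i.i.d. symmetric sub-Gaussian noise. For small collections and every $p\ge1$, it is the ratio between the supremum and the infimum of $\mathbb E|t+\xi|^p/(|t|^p+\mathbb E|\xi|^p)$, which equals 1 only for $p=2$. For $p>2$ and noise with Gaussian tails, we obtain it for collections with up to $\exp(LD^{2/p})$ models of dimension $D$, for every $L$. When $L>0$, penalties depending only on the dimension cannot approach it. Penalizing the rank of a model in a generic enumeration does, and gains a factor tending to 2 as $L\to\infty$. The same limiting gain holds for penalized least squares.

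## 1 Introduction

For the quadratic loss, the theory of penalized model selection goes well beyond rates. If the collection is small, Mallows' $C_p$ is asymptotically efficient: its risk is equivalent to the oracle risk [S81, Li87]. Birgé and Massart [BM01, BM07] treated general collections and identified a minimal penalty. For small collections, they showed that doubling it gives the efficient one. This rule is the basis of the slope heuristics, surveyed in [A19]. For the collection of all subsets, sharp minimax constants over sparse classes are known for $\ell_p$-losses with $p\le2$ [ABDJ06].

Less is known for general collections and other losses. Goldenshluger [G09] selects among deterministic vectors with a factor 3 on the $\ell_p$-norm, which is $3^p$ on the scale used here. Lacour, Massart and Rivoirard [LMR25] adapted the PCO method of [LMR17] to the $\ell_p$-loss and obtained oracle inequalities for all collections of coordinate models. For $p>1$, the leading constant given by their proof is at least $2((p-1)/\log(3/2))^{p-1}$, which exceeds 800 for $p=4$. Their Remark 2.2 discusses its numerical optimization, but no lower bound is given.

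We ask how far this constant can be lowered, and by which penalty.

### 1.1 The PCO procedure and its optimal constants

We observe
$$Y_i=\theta_i+\xi_i,\qquad i\in\Lambda,$$
where $\Lambda$ is an arbitrary finite set. A noise level $\varepsilon$ would multiply all penalties and remainders by $\varepsilon^p$. Throughout, the $\xi_i$ are independent copies of a symmetric, non-degenerate variable $\xi$ with $\mathbb P(|\xi|\ge t)\le2e^{-t^2/2}$. Some lower bounds also use the Gaussian tail condition
$$\log\mathbb P(|\xi|>t)\sim-t^2/2\qquad(t\to\infty).\tag{T}$$
Fix $1\le p<\infty$ and set
$$v=\mathbb E|\xi|^p,\qquad g(t)=\mathbb E|t+\xi|^p,\qquad h(x)=(2x)^{p/2}.$$

A model is a subset $m$ of $\Lambda$. With $B(m)=\sum_{i\notin m}|\theta_i|^p$, the loss and the risk of the estimator $(Y_i\mathbf 1_{i\in m})_i$ are
$$\ell(m)=B(m)+\sum_{i\in m}|\xi_i|^p,\qquad r(m)=B(m)+v|m|.$$
Given a collection $\mathcal M$ and a deterministic penalty, PCO selects a minimizer $\hat m$ over $\mathcal M$ of
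$$\mathrm{Crit}(m)=-\sum_{i\in m}|Y_i|^p+\mathrm{pen}(m).$$

Let $\gamma=\min(1,2/p)$. For $L\ge0$ and $A\ge1$, let $\mathcal C(L,A)$ be the class of collections having at most $A\exp(LD^\gamma)$ models of each cardinality $D$. This is the regime in which Theorem 2.5 of [LMR25] yields an inequality of the form
$$\mathbb E\,\ell(\hat m)\le K\min_{m\in\mathcal M}r(m)+C\qquad\text{for all }\theta.\tag{1}$$
Say that $K$ is *attainable at complexity $L$* if, for every $A$, there is a $C$ such that each $\mathcal M\in\mathcal C(L,A)$, on any $\Lambda$, admits a penalty satisfying (1). The penalty may depend in any way on $\mathcal M$ and on the law of $\xi$.

We denote by $K^{\rm all}_p(L)$ the infimum of the attainable constants. We denote by $K^{\rm dim}_p(L)$ the same infimum when models of equal cardinality must receive equal penalties.

### 1.2 Contributions

Put
$$a_p=\inf_{t\in\mathbb R}\frac{g(t)}{|t|^p+v},\qquad b_p=\sup_{t\in\mathbb R}\frac{g(t)}{|t|^p+v}.$$
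Theorem 3.1 shows that both constants equal $b_p/a_p$ at $L=0$, and that the penalty $(a_p+b_p)v|m|$ is optimal to first order. Hence no penalty makes PCO efficient on all small collections when $p\ne2$. For Gaussian noise and $p=4$, the best constant is $1+\sqrt3$, and the minimal penalty $v|m|$ must be multiplied by $2+\sqrt3$ instead of 2.

For $p>2$, under (T), Theorem 3.3 gives for every $L\ge0$
$$K^{\rm all}_p(L)=\sup_t\frac{g(t)+(2L)^{p/2}}{|t|^p+v},\qquad K^{\rm dim}_p(L)=\sup_t\frac{g(t)+2(2L)^{p/2}}{|t|^p+v}.$$
Their ratio tends to 2 as $L\to\infty$, and this limit also holds for $p=2$. Arlot [A08] showed that dimension-based penalties are suboptimal under heteroscedastic noise. The cause here is different, since the noise is i.i.d. and all models in our example play the same role. A good penalty has to break this symmetry.

The upper bounds come from oracle inequalities valid for all collections. For $p>2$ and weights satisfying $\sum_me^{-x_m}\le1$, Theorem 2.5 provides for each $\eta>0$ a penalty such that
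$$\mathbb E\,\ell(\hat m)\le(1+\eta)\min_m\big\{b_p\,r(m)+(2x_m)^{p/2}\big\}+C_\eta.\tag{2}$$
No penalty improves the coefficient of the first term. For Gaussian noise, no estimator improves that of the second.

Apart from this last statement, our lower bounds concern the PCO criterion on the given collection. We do not determine the exact constants for $p\le2$ and fixed $L>0$.

### 1.3 Plan of the paper and notation

Section 2 contains the oracle inequalities and the concentration results behind them. Section 3 gives the optimal constants. Proofs are gathered in Section 4.

*Weights* are numbers $x_m\ge0$ with $\sum_{m\in\mathcal M}e^{-x_m}\le1$. Constants $C$ may change from line to line and never depend on $\Lambda$, $\mathcal M$, the weights or $\theta$. For $\vartheta\in\mathbb R^\Lambda$ and $E\subset\Lambda$, we write
$$T_\vartheta(E)=\sum_{i\in E}\big(|\vartheta_i+\xi_i|^p-g(\vartheta_i)\big).$$

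## 2 Oracle inequalities and concentration

### 2.1 A general inequality

For $p\ge2$, Clarkson's inequalities state that
$$|s|^p+|t|^p\le\tfrac12\big(|s+t|^p+|s-t|^p\big)\le2^{p-2}\big(|s|^p+|t|^p\big).$$
They are reversed for $p\le2$, and the first is strict if $st\ne0$ and $p\neq2$. Since $\xi$ is symmetric, $a_p=1$ for $p\ge2$ and $b_p=1$ for $p\le2$. Moreover,
$$1<b_p/a_p\le2^{|p-2|}\qquad(p\ne2),$$
with equality on the right for Rademacher noise. Both extrema are attained, because $g(t)/(|t|^p+v)$ equals 1 at zero and tends to 1 at infinity. Finally $g\ge v$, since $g$ is even and convex.

**Proposition 2.1.** *Let $\mu,K,V>0$ satisfy*
$$|t|^p+v\le\mu g(t)\le K|t|^p+V\qquad(t\in\mathbb R),\tag{3}$$
*and let $\mathrm{pen}(m)=(v+V)|m|/\mu+q(m)$, with $q$ arbitrary. Then $\mathbb E\,\ell(\hat m)=\mathbb E\,r(\hat m)+\mathbb E\,T_0(\hat m)$ and, for every $m\in\mathcal M$,*
$$\mathbb E\,r(\hat m)+\mu\,\mathbb E\,q(\hat m)\le KB(m)+V|m|+\mu q(m)+\mu\,\mathbb E\,T_\theta(\hat m).\tag{4}$$

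### 2.2 Concentration inequalities

Two lemmas control the terms $T_0$ and $T_\theta$. Their constants depend only on $p$, $\zeta$ and the law of $\xi$.

**Lemma 2.2.** *Let $0<\zeta\le1/2$. For any weights, any $\vartheta$, any fixed $m,S\subset\Lambda$ and any random element $\hat m$ of $\mathcal M$,*
$$\mathbb E\,T_\vartheta(\hat m\cap S)\le\zeta\,\mathbb E\sum_{i\in\hat m\triangle m}(1+|\vartheta_i|^p)+C\,\mathbb E\,x_{\hat m}+\zeta|S|\mathbf 1_{p>2}.$$

**Lemma 2.3.** *Let $p>2$ and $\zeta>0$. Let $(E_k)$ be a finite family of sets on which $|\vartheta_i|\le1$, and let $\sum_ke^{-z_k}\le1$. Then*
$$\mathbb E\max_k\big\{T_\vartheta(E_k)-\zeta|E_k|-(1+\zeta)h(z_k)\big\}\le C,$$
$$\mathbb E\max_k\big\{-T_\vartheta(E_k)-\zeta|E_k|-\zeta h(z_k)\big\}\le C.$$
*For $p=2$, both bounds hold with $C|E_k|$ in place of $\zeta|E_k|$.*

Lemma 2.3 is a version of the classical principle that large deviations of such sums are caused by a single term [N69].

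### 2.3 Sharp oracle inequalities

**Theorem 2.4.** *Let $1\le p\le2$ and $\eta>0$. There are $\kappa$ and $C$ such that, for any collection and any weights, the penalty $(1+a_p)v|m|+\kappa x_m$ gives*
$$\mathbb E\,\ell(\hat m)\le\min_m\big\{(a_p^{-1}+\eta)\,r(m)+Cx_m\big\}.$$

For $p\ge2$ we take integer weights. Rounding them up affects the bounds below only through $\eta$ and $C$. We split $\mathcal M$ into the families
$$\mathcal F_{D,n}=\{m\in\mathcal M:\ |m|=D,\ x_m=n\},$$
each of which has at most $e^n$ elements. A *ranking* is a map $\rho$ that numbers the elements of each family from 1 to its cardinality.

**Theorem 2.5.** *Let $p>2$ and $0<\eta<1$, and suppose that $g(t)\le K|t|^p+V$ for all $t$. There is a $C$ such that the following holds for any collection and any integer weights.*

*(i) The penalty $(v+V)|m|+2h(x_m)$ gives*
$$\mathbb E\,\ell(\hat m)\le(1+3\eta)\min_m\big\{KB(m)+V|m|+2h(x_m)\big\}+C.$$

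*(ii) There is a ranking $\rho$, depending only on the collection and the weights, such that the penalty*
$$(v+V)|m|+(1+\eta)\,h(\log\rho(m))+\eta\,h(x_m)$$
*gives*
$$\mathbb E\,\ell(\hat m)\le(1+3\eta)\min_m\big\{KB(m)+V|m|+h(x_m)\big\}+C.$$

The choice $K=b_p$, $V=b_pv$ yields (2).

The difference between (i) and (ii) has a simple explanation. A large noise coordinate costs twice: it enters the estimator, and it can displace a signal coordinate of the same size. But a large noise coordinate can only be found by searching among many models that fit the signal equally well. In a generic enumeration, one of these models has a much smaller rank, so the penalty in (ii) prefers it.

The same mechanism works for least squares.

**Theorem 2.6.** *Let $p=2$ and $0<\eta<1$. There are $\kappa$ and $C$ such that, for any collection and any integer weights, the penalty $\kappa|m|+4x_m$ gives*
$$\mathbb E\,\ell(\hat m)\le\min_m\{C\,r(m)+4(1+3\eta)x_m\}+C.$$
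*With the ranking of Theorem 2.5, the penalty $\kappa|m|+2(1+\eta)\log\rho(m)+2\eta x_m$ gives the same bound with $2(1+3\eta)x_m$ in place of $4(1+3\eta)x_m$.*

## 3 Optimal constants

### 3.1 Case of small collections

We say that a penalty $f(|m|)$ has *slope* $c$ if $f(D)/(vD)\to c\in\mathbb R$ as $D\to\infty$.

**Theorem 3.1.** *For every $p\ge1$,*
$$K^{\rm all}_p(0)=K^{\rm dim}_p(0)=\lim_{L\downarrow0}K^{\rm dim}_p(L)=b_p/a_p.$$
*At $L=0$, every $K>b_p/a_p$ is attained by a penalty of slope $a_p+b_p$.*

*If $p>1$, or if the noise is Gaussian, this slope is the only optimal one. More precisely, for any other slope $c$, there is a $K>b_p/a_p$ such that no penalty of slope $c$ satisfies (1), with a fixed $C$, on all collections of two models.*

For standard Gaussian noise we obtain the following values.

| $p$ | best constant | optimal slope |
|---|---|---|
| 1 | $\approx1.54$ | $\approx1.65$ |
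| 2 | $1$ | $2$ |
| 4 | $1+\sqrt3$ | $2+\sqrt3$ |

For $p=4$ this follows from $g(t)=t^4+6t^2+3$. For $p=1$, differentiation gives $a_1=e^{-t^2/2}$, where $t>0$ solves $\mathbb P(|\xi|\le t)=e^{-t^2/2}$.

**Remark 3.2.** A slope that does not grow with $p$ is costly. For Gaussian noise and $p\ge2$,
$$g''(t)\ge p(p-1)\mathbb E|\xi|^{p-2}=pv,$$
so $g(t)\ge v(1+pt^2/2)$. Take $\mathcal M=\{\emptyset,\Lambda\}$ and $\theta_i=t$ with $t^2>2(c-1)/p$. As $|\Lambda|\to\infty$, a penalty of slope $c>1$ selects $\Lambda$ with probability tending to 1. Its constant in (1) is therefore at least
$$v\Big(\frac p{2(c-1)}\Big)^{p/2}.$$
For the doubling rule and $p=4$, this is 12. For any fixed slope, including the slope 3 used in [LMR25], its $p$-th root grows linearly in $p$. In contrast, $b_p^{1/p}<2$.

### 3.2 Case of large collections

For $p\ge2$ and $s\ge0$, set
$$\Phi(s)=\sup_{t\in\mathbb R}\frac{g(t)+s}{|t|^p+v}.$$

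**Theorem 3.3.** *Assume (T). If $p>2$, then for every $L\ge0$,*
$$K^{\rm all}_p(L)=\Phi\big(h(L)\big),\qquad K^{\rm dim}_p(L)=\Phi\big(2h(L)\big).$$
*If $p=2$, then $K^{\rm all}_2(L)\sim2L/v$ and $K^{\rm dim}_2(L)\sim4L/v$ as $L\to\infty$. The upper bounds do not require (T).*

The supremum defining $\Phi$ is attained, so $\Phi$ is strictly increasing. Also $1+s/v\le\Phi(s)\le b_p+s/v$. Thus, for $p>2$, the two constants differ for every $L>0$, and their ratio tends to 2. For Gaussian noise and $p=4$,
$$K_4^{\rm all}(L)=1+\frac{2L^2+\sqrt{4L^4+27}}3,\qquad K_4^{\rm dim}(L)=1+\frac{4L^2+\sqrt{16L^4+27}}3.$$

**Remark 3.4.** For Gaussian noise, no estimator satisfies (2) with a coefficient smaller than 1 in front of $h(x_m)$, whatever the coefficient of $r(m)$. This is the classical bound for a single spike (compare [DJ94]), and we recall the argument.

Take the $n$ singletons as models, with weights $\log n$. Under $\mathbb P_j$, let $\theta$ equal $u=\sqrt{2(1-\eta)\log n}$ at coordinate $j$ and zero elsewhere, so that $r(\{j\})=v$. Let $J$ index the $\lceil\eta^{-p}\rceil$ coordinates of the estimator that are largest in absolute value. If $j\notin J$, the loss is at least $(1-\eta)^pu^p$. Writing $\mathbb P_0$ for the law under $\theta=0$, we have
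$$\mathbb P_j(j\in J)\le\mathbb P_j\big(d\mathbb P_j/d\mathbb P_0>n^{1-\eta/2}\big)+n^{1-\eta/2}\,\mathbb P_0(j\in J).$$
The average of the right side over $j$ tends to 0. As $\eta$ is arbitrary, the claim follows.

## 4 Proofs

### 4.1 Proofs of the results of Section 2

#### 4.1.1 Proof of Proposition 2.1

The identity holds because $\ell(m')=r(m')+T_0(m')$ for every $m'$. Condition (3) forces $K\ge1$ and $V\ge v$. With $G(m')=\sum_{i\in m'}g(\theta_i)$, we claim that
$$r(m')+\mu\big(G(m')-G(m)\big)-(v+V)\big(|m'|-|m|\big)\le KB(m)+V|m|.\tag{5}$$
Indeed, the contribution of a coordinate $i$ to the left side is:

- $\mu g(\theta_i)-V\le K|\theta_i|^p$ if $i\in m'\setminus m$;
- $|\theta_i|^p-\mu g(\theta_i)+v+V\le V$ if $i\in m\setminus m'$;
- $v\le V$ if $i$ belongs to both models;
- $|\theta_i|^p\le K|\theta_i|^p$ if it belongs to neither.

Taking expectations in $\mathrm{Crit}(\hat m)\le\mathrm{Crit}(m)$ gives
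$$\mathbb E\,\mathrm{pen}(\hat m)-\mathrm{pen}(m)\le\mathbb E\,G(\hat m)-G(m)+\mathbb E\,T_\theta(\hat m).$$
Multiply by $\mu$ and add the expectation of (5) at $m'=\hat m$. This gives (4). ∎

#### 4.1.2 Proof of Lemma 2.2

Let $X_t=|t+\xi|^p-g(t)$. From $\big||t+\xi|^p-|t|^p\big|\le\frac\zeta2|t|^p+C|\xi|^p$ we get
$$|X_t|\le\zeta|t|^p+C(1+|\xi|^p).\tag{6}$$
For either sign, put $Z=\pm X_t-\zeta(1+|t|^p)$. Then $Z\to-\infty$ almost surely as $|t|\to\infty$. By (6) and dominated convergence, $\mathbb E\max(Z,-1)\le-1/2$ for $|t|$ larger than some $t_0$.

Set $Z'=\max(Z,-1)$ if $|t|>t_0$, and $Z'=Z$ otherwise. Uniformly in $t$,
$$Z\le Z',\qquad\mathbb EZ'\le-\zeta,\qquad|Z'|\le C(1+|\xi|^p).$$
If $p\le2$, let $Z''=Z'$, which is uniformly sub-exponential. If $p>2$, let $Z''=\min(Z',M)$, with $M$ so large that $\mathbb E(Z'-Z'')\le\zeta$ for all $t$. In both cases, the inequality $e^y\le1+y+y^2e^{y_+}/2$ provides a $\beta>0$, independent of $t$, with $\mathbb Ee^{\beta Z''}\le1$.

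Define $Z_i''$ in this way from $(\vartheta_i,\xi_i)$, with the minus sign if and only if $i\in m$. By independence and Jensen's inequality,
$$\mathbb E\max_{m'\in\mathcal M}\Big\{\sum_{i\in S\cap(m'\triangle m)}Z_i''-\frac{x_{m'}}\beta\Big\}\le\frac1\beta\log\sum_{m'}e^{-x_{m'}}\le0.$$
Now $T_\vartheta(\hat m\cap S)-T_\vartheta(m\cap S)$ is the sum of the variables $\pm X_{\vartheta_i}$ over $S\cap(\hat m\triangle m)$, and $\mathbb E\,T_\vartheta(m\cap S)=0$. Each of these variables is at most $\zeta(1+|\vartheta_i|^p)+Z_i''+(Z_i'-Z_i'')$, which proves the lemma. ∎

#### 4.1.3 Proof of Lemma 2.3

Let $p>2$, $|E|=d\ge1$ and $y_i=\vartheta_i+\xi_i$. Fix $\beta<\beta'<1/2$. Since $|\vartheta_i|\le1$, we have $\mathbb Ee^{\beta'y_i^2}\le C$. Hence, for $\tau=C\sqrt{\log(d+1)}$ with $C$ large enough,
$$\mathbb E\big[(e^{\beta y_i^2}+|y_i|^p)\mathbf 1_{|y_i|>\tau}\big]\le1/d.$$
It follows that $\mathbb E\exp(\beta\sum_Ey_i^2\mathbf 1_{|y_i|>\tau})\le e$. So, with probability at least $1-e^{-x}$,
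$$\sum_E|y_i|^p\mathbf 1_{|y_i|>\tau}\le\Big(\sum_Ey_i^2\mathbf 1_{|y_i|>\tau}\Big)^{p/2}\le\Big(\frac{x+1}\beta\Big)^{p/2}.$$

The mean of $\sum_E|y_i|^p\mathbf 1_{|y_i|\le\tau}$ is within 1 of $\sum_Eg(\vartheta_i)$. By Hoeffding's inequality, this sum is within $\tau^p\sqrt{dx}$ of its mean with probability at least $1-2e^{-x}$. With $w=d+h(x)$, we have
$$\tau^p\sqrt{dx}\le Cw^{1/2+1/p}\log^{p/2}(w+1)=o(w).$$
Taking $\beta$ close to $1/2$, we find that for any $\zeta'>0$, with probability at least $1-3e^{-x}$,
$$-\zeta'\big(d+h(x)\big)-C\le T_\vartheta(E)\le\zeta'd+(1+\zeta')h(x)+C.$$
Apply this to each nonempty $E_k$ with $x=z_k+u$. The total failure probability is at most $3e^{-u}$. Use $h(z+u)\le(1+\zeta')h(z)+Ch(u)$, choose $\zeta'$ small, and integrate over $u>0$.

For $p=2$, take $\beta=1/(2+2\zeta)$. Then $\mathbb E\exp(\beta(T_\vartheta(E)-C|E|))\le1$, and the first bound follows from Jensen's inequality as in Section 4.1.2. The second follows from $-T_\vartheta(E)\le g(1)|E|$. ∎

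#### 4.1.4 Proof of Theorem 2.4

Fix $m$ and write $r=r(m)$, $R=\mathbb E\,r(\hat m)$ and $X=\mathbb E\,x_{\hat m}$. With $C_1=\max(1,1/v)$,
$$\sum_{i\in\hat m\triangle m}(1+|\theta_i|^p)\le C_1\big(r+r(\hat m)\big).\tag{7}$$
So Lemma 2.2, with $S=\Lambda$, bounds both $\mathbb E\,T_0(\hat m)$ and $\mathbb E\,T_\theta(\hat m)$ by $C_1\zeta(r+R)+C_\zeta X$.

Condition (3) holds with $\mu=K=1/a_p\ge1$ and $V=\mu v$. Taking $\kappa=2C_\zeta$, Proposition 2.1 gives
$$R+C_\zeta X\le\mu r+\mu\kappa x_m+\mu C_1\zeta(r+R),\qquad\mathbb E\,\ell(\hat m)\le R+C_\zeta X+C_1\zeta(r+R).$$
Choosing $\zeta$ small completes the proof. ∎

#### 4.1.5 Construction of the ranking

The next lemma uses the random sampling argument for $\varepsilon$-nets [HW87]. The idea that many good descriptions imply a shorter one appears in algorithmic statistics [VV04]. Coding by the index in a random list is used in channel simulation [LE18]. We write $\alpha(m)=\sum_{i\in m}\alpha_i$.

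**Lemma 4.1.** *Let $\mathcal F$ consist of $F\ge1$ sets of cardinality $D$, and let $P=(D+1)(F+1)$. There is a bijection $\rho:\mathcal F\to\{1,\dots,F\}$ with the following property. For every $d\ge0$, every vector $\alpha$ with at most $d$ nonzero coordinates, every nonempty set of the form $\mathcal H=\{m\in\mathcal F:\alpha(m)\ge u\}$ and every $\nu\in\{1,\dots,F\}$,*
$$\Big(\min_{\mathcal H}\rho\Big)\cdot\big|\{m\in\mathcal H:\rho(m)\le\nu\}\big|\le6(d+1)\,\nu\log P.$$

*Proof.* At most $DF$ coordinates matter, so there are at most $P^d$ relevant supports for $\alpha$. Half-spaces of $\mathbb R^d$ have VC dimension at most $d+1$. By Sauer's lemma, they cut at most $(F+1)^{d+1}$ subsets out of $F$ points. For a given $d$, there are therefore at most $P^{2d+2}$ pairs $(\mathcal H,\nu)$.

Draw $\rho$ uniformly at random and fix such a pair. Condition on the unordered set of the first $\nu$ elements, and let $k$ be the number of them lying in $\mathcal H$. We may assume $k\ge1$. Put $t=(3d+4)\log P$ and $j=\lceil t\nu/k\rceil$. The conditional probability that $\min_{\mathcal H}\rho>j$ is at most $(1-k/\nu)^j\le e^{-t}$. Outside this event,
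$$k\min_{\mathcal H}\rho\le(t+1)\nu\le6(d+1)\nu\log P.$$
The total failure probability is at most $\sum_{d\ge0}P^{-d-2}\le1/2$, so a suitable $\rho$ exists. ∎

From now on, each family $\mathcal F_{D,n}$ is ranked according to Lemma 4.1.

#### 4.1.6 Proof of Theorem 2.5

Since $a_p=1$, condition (3) holds with $\mu=1$. Fix $m$ and write
$$r=r(m),\qquad R=\mathbb E\,r(\hat m),\qquad H=\mathbb E\,h(x_{\hat m}),\qquad O=KB(m)+V|m|\ge r.$$
Let $\zeta>0$ be small. We denote by $\mathcal E$ any quantity bounded above by
$$C_1\zeta(r+R+H)+C,$$
where $C_1$ may depend on $\eta$ but not on $\zeta$. Note that $\mathbb E|\hat m|\le R/v$.

Choose $\delta\in(0,1]$ such that $g(t)\le v+\zeta$ for $|t|\le\delta$, and set
$$S=m\cup\{i:|\theta_i|>\delta\},\qquad W=\Lambda\setminus S.$$
Then $|S|\le r/\min(v,\delta^p)$. Apply Lemma 2.2 with $\zeta\min(1,v,\delta^p)$ in place of $\zeta$. Use (7) and the bound $Cx\le\zeta h(x)+C'$, which holds because $p>2$. This gives
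$$\mathbb E\,T_\vartheta(\hat m\cap S)\le\mathcal E\qquad\text{for }\vartheta\in\{0,\theta\}.\tag{8}$$

**Part (i).** Lemma 2.3, applied to the sets $m'\cap W$ with the weights $x_{m'}$, gives $\mathbb E\,T_\vartheta(\hat m\cap W)\le H+\mathcal E$. By (8) and Proposition 2.1,
$$R+H\le O+2h(x_m)+\mathcal E,\qquad\mathbb E\,\ell(\hat m)\le R+H+\mathcal E.\tag{9}$$
For $\zeta$ small enough, this proves (i).

**Part (ii).** We show that the contribution of $W$ is now negligible too.

*Step 1: a competitor for each model.* Put $\alpha_i=(|Y_i|^p-v)\mathbf 1_{i\in S}$. For $m'$ in a family $\mathcal F=\mathcal F_{D,n}$ of size $F$, define
$$\mathcal H(m')=\{m''\in\mathcal F:\alpha(m'')\ge\alpha(m')\},\qquad\nu(m')=\min\big(F,2^{\lceil\log_2\rho(m')\rceil}\big).$$
Let $m'_*$ be the element of smallest rank in $\mathcal H(m')$. Let $k(m')\ge1$ be the number of elements of $\mathcal H(m')$ with rank at most $\nu(m')$. Since $\nu(m')\le2\rho(m')$, Lemma 4.1 gives
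$$\log\rho(m'_*)+\log k(m')\le\log\rho(m')+\log\big(12(|S|+1)\log P\big).\tag{10}$$

The last term is at most $C\log(2+r+D+n)$. For $0\le y\le n$ and $0\le w\le C\log(2+r+D+n)$, we have
$$h(y+w)\le(1+\zeta)h(y)+C'h(w)\le h(y)+2\zeta\big(r+D+h(n)\big)+C''.\tag{11}$$
Write $H_0=\mathbb E\,h(\log k(\hat m))$. The function $h$ is superadditive, so (10) and (11) imply
$$H_0\le\mathbb E\big[h(\log\rho(\hat m))-h(\log\rho(\hat m_*))\big]+\mathcal E.\tag{12}$$

*Step 2: new weights.* Fix a value of $\nu$ and sort the first $\nu$ models of $\mathcal F$ by decreasing $\alpha$. If the $j$-th one has $\nu(m')=\nu$, then $k(m')\ge j$. There are at most $2+2n$ values of $\nu$, and $\log F\le n$. Hence
$$\sum_{m'\in\mathcal F}\frac1{k(m')}\le2(n+1)^2.$$
The numbers
$$z_{m'}=\log k(m')+\log\big(8(D+1)^2(n+1)^4\big)$$
therefore satisfy $\sum_{\mathcal M}e^{-z_{m'}}\le(\pi^2/6)^2/4<1$.

These numbers depend only on $(Y_i)_{i\in S}$, which is independent of the noise on $W$. We may thus apply Lemma 2.3 conditionally on $(Y_i)_{i\in S}$. Together with (11), it gives
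$$\mathbb E\,T_\vartheta(\hat m\cap W)\le H_0+\mathcal E\qquad\text{for }\vartheta\in\{0,\theta\}.\tag{13}$$
The models $\hat m_*$ and $\hat m$ have the same cardinality and the same weight. So the second bound of Lemma 2.3, with the original weights, gives
$$-\mathbb E\,T_\theta(\hat m_*\cap W)\le\mathcal E.\tag{14}$$

*Step 3: comparison with the competitor.* For every model $m'$,
$$\sum_{i\in m'}|Y_i|^p=\alpha(m')+v|m'|+T_\theta(m'\cap W)+\sum_{i\in m'\cap W}\big(g(\theta_i)-v\big),$$
and the last sum lies in $[0,\zeta|m'|]$. We have $\mathrm{Crit}(\hat m)\le\mathrm{Crit}(\hat m_*)$ and $\alpha(\hat m)\le\alpha(\hat m_*)$. Therefore
$$(1+\eta)\big[h(\log\rho(\hat m))-h(\log\rho(\hat m_*))\big]\le T_\theta(\hat m\cap W)-T_\theta(\hat m_*\cap W)+\zeta|\hat m|.$$
Take expectations and use (12), (13) and (14). We obtain $(1+\eta)H_0\le H_0+\mathcal E$. Since $C_1$ may depend on $\eta$, this means $H_0\le\mathcal E$.

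*Step 4: conclusion.* By (8) and (13), both $\mathbb E\,T_0(\hat m)$ and $\mathbb E\,T_\theta(\hat m)$ are at most $\mathcal E$. Since $\log\rho(m)\le x_m$, Proposition 2.1 yields
$$R+\eta H\le O+(1+2\eta)h(x_m)+\mathcal E,\qquad\mathbb E\,\ell(\hat m)\le R+\mathcal E.\tag{15}$$
Choosing $\zeta$ small in terms of $\eta$ proves (ii). ∎

#### 4.1.7 Proof of Theorem 2.6

We follow Section 4.1.6 with $K=1$ and $V=v$, adding a term $\kappa'|m|$ to the penalty. Thus $\kappa=2v+\kappa'$. This term cancels in Step 3. We now let $\mathcal E$ denote any quantity at most
$$C_1\zeta(R+H)+C(1+r+\mathbb E|\hat m|),$$
with constants independent of $\kappa'$.

The condition $p>2$ was used only in (8) and through Lemma 2.3. Inequality (8) now follows directly from (6), which gives
$$\mathbb E\,T_\vartheta(\hat m\cap S)\le\zeta(r+R)+C|S|.$$
The case $p=2$ of Lemma 2.3 is sufficient for the new meaning of $\mathcal E$.

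Hence (9) and (15) remain valid, with $\kappa'\mathbb E|\hat m|$ added on the left and $\kappa'|m|$ on the right of their first inequalities. Choose $\zeta$ small, then $\kappa'\ge C/\zeta$. The terms of $\mathcal E$ involving $R$, $H$ and $\mathbb E|\hat m|$ are then an arbitrarily small fraction of these left sides, and both bounds follow. ∎

### 4.2 Proofs of the results of Section 3

#### 4.2.1 Upper bounds

For $\mathcal M\in\mathcal C(L,A)$, the integers
$$x_m=\big\lceil L|m|^\gamma+\log A+2\log(|m|+2)\big\rceil$$
are weights, and they depend only on $|m|$.

**Case $p>2$.** We have $h(x_m)\le(h(L)+\eta)|m|+C$. For $j\in\{1,2\}$, take $K=\Phi(jh(L))$ and $V=Kv-jh(L)$. Then $g(t)\le K|t|^p+V$ for all $t$, and
$$KB(m)+V|m|+jh(x_m)\le(K+2\eta/v)\,r(m)+C.$$
Theorem 2.5(ii) gives $K_p^{\rm all}(L)\le\Phi(h(L))$, and Theorem 2.5(i) gives $K_p^{\rm dim}(L)\le\Phi(2h(L))$. The latter bound tends to $b_p$ as $L\to0$. At $L=0$, the penalty in (i) has slope $1+b_p$.

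**Case $p\le2$.** Theorem 2.4 gives $K_p^{\rm dim}(L)\le a_p^{-1}+\eta+C_\eta L$. At $L=0$, its penalty has slope $1+a_p$. For $p=2$, Theorem 2.6 also gives
$$K_2^{\rm all}(L)\le C_\eta+2(1+3\eta)L/v,\qquad K_2^{\rm dim}(L)\le C_\eta+4(1+3\eta)L/v.$$

#### 4.2.2 Lower bounds for $p\ge2$

Let $s=h(L)$ and $n=\lfloor\exp(LD^{2/p})\rfloor$, with $D\to\infty$. Take four disjoint sets $E_1,E_2,J_1,J_2$ with $|E_k|=D-1$ and $|J_k|=n$. The collection
$$\mathcal M=\big\{E_k\cup\{j\}:\ k\in\{1,2\},\ j\in J_k\big\}$$
belongs to $\mathcal C(L,2)$. Under (T), the maximum of $n$ copies of $|\xi|$ is equivalent in probability to $\sqrt{2\log n}$. Hence
$$D^{-1}\max_{j\in J_k}|\xi_j|^p\to s\quad\text{in probability}.$$
For $L=0$ we have $n=1$, and this limit holds without (T).

Consider any penalty, and let $m_0$ be a model on which it is largest. By symmetry we may write $m_0=E_1\cup\{j_0\}$. Fix $t\ne0$ and $0<u<g(t)+s-v$. Let $\theta$ equal $t$ on $E_2$, $(uD)^{1/p}$ at $j_0$, and zero elsewhere. Then $r(m_0)/D\to|t|^p+v$ and, in probability,
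$$\frac1D\sum_{i\in m_0}|Y_i|^p\to v+u,\qquad\max_{j\in J_2}\frac1D\sum_{i\in E_2\cup\{j\}}|Y_i|^p\to g(t)+s>v+u.$$
No model has a larger penalty than $m_0$, so $\mathbb P(\hat m=m_0)\to0$.

Every other model omits $j_0$ and contains $E_1$ or $E_2$. Therefore $\liminf\mathbb E\,\ell(\hat m)/D\ge u+v$. Dividing (1) by $D$, we see that every attainable $K$ is at least $(u+v)/(|t|^p+v)$. Let $u\uparrow g(t)+s-v$ and take the supremum over $t$. This gives $K_p^{\rm all}(L)\ge\Phi(s)$.

If the penalty depends only on the cardinality, it is constant on $\mathcal M$. Uniformly over $j\in J_1\setminus\{j_0\}$,
$$\frac1D\sum_{i\in E_1\cup\{j\}}|Y_i|^p\le v+s+o_{\mathbb P}(1),$$
and $g(t)>v$. So, with probability tending to 1, $\hat m=E_2\cup\{j\}$, where $j$ maximizes $|\xi_j|$ over $J_2$. This coordinate adds $s$ to the normalized loss, and $\liminf\mathbb E\,\ell(\hat m)/D\ge u+v+s$. Hence $K_p^{\rm dim}(L)\ge\Phi(2s)$.

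For $p=2$ we have $\Phi(s)=1+s/v$. Theorem 3.3 is proved, as is the lower bound of Theorem 3.1 for $p\ge2$. ∎

#### 4.2.3 Lower bound for $p<2$

Take two disjoint models of cardinality $D$, labelled so that $\mathrm{pen}(m_1)\ge\mathrm{pen}(m_2)$. Fix $t$ and $u>g(t)-v$. Let $\theta$ equal $t$ on $m_1$, $(uD)^{1/p}$ at one coordinate of $m_2$, and zero elsewhere.

The normalized sums of $|Y_i|^p$ over the two models converge in probability to $g(t)$ and $v+u$. Thus $\mathbb P(\hat m=m_2)\to1$, and
$$\liminf\frac{\mathbb E\,\ell(\hat m)}{r(m_1)}\ge\frac{|t|^p+v}{u+v}.$$
Letting $u\downarrow g(t)-v$ and optimizing over $t$ gives $K_p^{\rm all}(0)\ge1/a_p$. ∎

#### 4.2.4 End of the proof of Theorem 3.1

It remains to prove that the optimal slope is unique. If $p>1$ or the noise is Gaussian, $g$ is strictly convex, so $g(t)>v$ for $t\ne0$. Consider a penalty of slope $c\ne a_p+b_p$. Take disjoint models with $|m_1|=D$ and $|m_2|=\lfloor(1+\tau)D\rfloor$, where $\tau\neq0$ is small.

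**Case $p\ge2$.** Choose $t\ne0$ with $g(t)=b_p(|t|^p+v)$. Let $\theta$ equal $t$ on $m_2$, $(uD)^{1/p}$ at one coordinate of $m_1$, and zero elsewhere. Then $\mathbb P(\hat m=m_2)\to1$ as soon as
$$0<u<u_0:=g(t)-v+\tau\big(g(t)-cv\big),$$
and $u_0>0$ for small $\tau$. As $u\uparrow u_0$, the limit of $\big(r(m_2)-b_pr(m_1)\big)/D$ tends to
$$u_0+(1+\tau)v-b_p\big(v+(1+\tau)|t|^p\big)=\tau v(1+b_p-c).$$

**Case $p<2$.** Choose $t\ne0$ with $g(t)=a_p(|t|^p+v)$. Let $\theta$ equal $t$ on $m_1$, $(uD)^{1/p}$ at one coordinate of $m_2$, and zero elsewhere. Then $\mathbb P(\hat m=m_2)\to1$ as soon as
$$u>u_0:=g(t)-v+\tau v(c-1),$$
and again $u_0>0$ for small $\tau$. As $u\downarrow u_0$, the limit of $\big(a_pr(m_2)-r(m_1)\big)/D$ tends to
$$a_p\big(|t|^p+(1+\tau)v\big)-(v+u_0)=\tau v(1+a_p-c).$$

In both cases, give $\tau$ the sign of $a_p+b_p-c$ and take $u$ close to $u_0$. Then $\liminf\mathbb E\,\ell(\hat m)/r(m_1)$ exceeds $b_p/a_p$ by a positive amount that depends on the penalty only through $c$. Since $r(m_1)\to\infty$, the theorem follows. ∎
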